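# A computable self-concordant smoothing function and a smoothing Newton method for black-box monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We smooth a maximal monotone operator on $\mathbb R^n$ by Gaussian averaging in coordinates that adapt to the operator. The construction applies to every such operator after a symmetric perturbation of arbitrarily small size $\theta>0$. The result is monotone, infinitely differentiable and self-concordant with parameter $O(n)$, and it can be computed. In resolvent form, with smoothing parameter $\mu$, a randomized algorithm finds its value within $\delta\mu$ and its Jacobian within $\delta$. The numbers of resolvent evaluations and arithmetic operations are polynomial in $n$, $1/\delta$ and $\log(1/\theta)$. We use the construction in a derivative-free smoothing Newton method for linearly coupled monotone operators known only through their resolvents. This class contains the second-order cone complementarity problem with a continuous monotone mapping. If a solution lies at distance $D$ from the starting point, the method reaches residual $\varepsilon$ with high probability in $O(\sqrt n\log(2+D/\varepsilon))$ iterations. Each iteration solves one linear system and evaluates polynomially many resolvents.

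**Keywords:** second-order cone complementarity problem, monotone operator, smoothing function, self-concordance, smoothing Newton method

**MSC 2020:** 90C33, 47H05, 90C51, 65K15

## 1. Introduction

Let $\mathcal K$ be a product of Lorentz cones and let $F$ be monotone. The second-order cone complementarity problem (SOCCP) asks for $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^{\mathrm T}y=0,\quad y=F(x).\tag{1.1}$$

Tang, He, Dong, Fang and Zhou [20] solve it, for continuously differentiable $F$, by a smoothing Newton method of Qi–Sun–Zhou type [18]. Their smoothing function is

$$(\cos\mu+\sin\mu)(x+y)-\sqrt{(\cos\mu-\sin\mu)^2(x-y)^2+4\mu^2\mathbf e}.\tag{1.2}$$

This formula does two things. It damps $x-y$ relative to $x+y$ by the factor $\rho=\tan(\pi/4-\mu)$, which is called a symmetric perturbation. It also rounds off a corner by a square root in a Jordan algebra. The first operation makes sense for every monotone operator, whereas the second needs a special cone and leaves $F$ untouched. We ask whether the second can be replaced by a procedure that works for every monotone operator, can actually be carried out, and is regular enough for a polynomial bound on Newton's method.

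A maximal monotone operator $A$ is encoded by the nonexpansive map

$$f(s)=(I+A)^{-1}(2s)-s.\tag{1.3}$$

Take such operators $A_i$ on $\mathbb R^{n_i}$, $i=1,\dots,r$, and put $f=f_1\times\dots\times f_r$, $n=\sum n_i$ and $\bar n=\max n_i$. We study the problem

$$s=Wf(s)+c,\qquad \|W\|\leqslant1,\tag{1.4}$$

with residual $\operatorname{res}(s)=\|s-Wf(s)-c\|$. The matrix $W$ and the vector $c$ are known, and the $A_i$ are black boxes. Section 5 writes (1.1) in this form.

For convex sets our question has a classical answer. The universal [16], canonical [9] and entropic [3] barriers have parameter $O(n)$, and the entropic barrier can be evaluated by sampling [1]. Barriers also yield smoothing functions for general cones [5] and path-following methods for sums of low-dimensional convex functions [12].

For monotone operators, the known path-following methods need more structure. Nesterov and Nemirovskii [16, Chapter 7] assume a smooth operator compatible with a barrier. Juditsky and Nemirovski [11] assume a conic representation. Tran-Dinh, Sun and Lu [21] allow one arbitrary operator together with a set whose barrier is known, and keep that operator unlinearized in every subproblem. Among smoothing Newton methods, Dai, Diao, Liu and Zhang [7] recently obtained a polynomial iteration bound for linear programs over symmetric cones under Slater's condition. We know of no earlier self-concordant smoothing of general monotone operators that can be evaluated in polynomial time.

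We prove the following.

(a) Every symmetrically perturbed maximal monotone operator has a smoothing defined by finitely many Gaussian integrals. It is self-concordant with parameter $O(n)$, with constants independent of the operator and of the perturbation (Theorem 2.4).

(b) For a perturbation of size $\theta=1-\rho>0$, this smoothing can be evaluated from ordinary resolvents, to accuracy $\delta$ relative to its scale, in randomized time polynomial in $n$, $1/\delta$ and $\log(1/\theta)$ (Theorem 4.3).

(c) Whenever (1.4) is solvable, a randomized method reaches residual $\varepsilon$ from any starting point in $O(\sqrt n\log(2+D/\varepsilon))$ iterations, with one linear system per iteration. Here $D$ is the initial distance to the solution set, and it need not be known. No derivative, barrier, interior point or bound on the solution set is used (Theorem 4.2).

For blocks of bounded size, (c) gives $O(\sqrt n\log^2(2+nD/\varepsilon))$ rounds of parallel resolvent evaluations. Cutting-plane methods [10] use $O(n\log(D/\varepsilon))$ successive evaluations. Their total number of evaluations is smaller than ours, so the gain is in the number of rounds.

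Several ingredients have precedents. Smoothing by convolution in fixed coordinates is classical [4], [17]. Self-consistent Gaussian linearization is used in filtering [8], and a reference plane fitted to the surface it describes is the idea of moving least squares [13]. The improved Poincaré inequality (2.1) is familiar from [6]. Our contribution is to fit the plane in the indefinite geometry of $x^{\mathrm T}y$, where this inequality makes the fitting contractive with a dimension-free constant.

Section 2 constructs the smoothing, and Section 3 describes the algorithm. Section 4 proves the complexity bounds. Sections 5 and 6 contain examples and conclusions.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a tuple of vectors and matrices, $|\cdot|$ is the Euclidean norm of all its entries. The vector $\xi$ is standard Gaussian, and $\|h\|_q=(\mathrm E\|h(\xi)\|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change from line to line. Operation counts refer to real arithmetic with square roots and Gaussian sampling.

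## 2. Preliminaries and a new smoothing function

Represent $(x,y)$ by $z=(s,d)=\big(\frac{x+y}2,\frac{x-y}2\big)$, and put

$$Q(z)=x^{\mathrm T}y=\|s\|^2-\|d\|^2 .$$

Let $[\cdot,\cdot]$ be the symmetric bilinear form of $Q$. By Minty's theorem [14], the graphs $\mathcal M$ of maximal monotone operators are exactly the sets $\{d=f(s)\}$ with $f\colon\mathbb R^n\to\mathbb R^n$ nonexpansive, and $f$ is given by (1.3).

The *symmetric perturbation* of $\mathcal M$ is $\mathcal M^\rho=\{d=\rho f(s)\}$, $0\leqslant\rho\leqslant1$. A *null line* is a line whose direction $u\ne0$ has $Q(u)=0$. For $\rho<1$, the set $\mathcal M^\rho$ contains no null line.

For Lipschitz $h\colon\mathbb R^n\to\mathbb R^n$ put

$$\Pi h=(\mathrm Eh,\ \mathrm E\,h\xi^{\mathrm T})=(\mathrm Eh,\ \mathrm Eh').$$

If $(b,B)$ is identified with the function $b+B\xi$, then $\Pi$ is the orthogonal projection onto affine functions. Thus $|\Pi h|\leqslant\|h\|_2$. Expansion in Hermite polynomials gives

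$$\|h\|_2^2\leqslant\|\mathrm Eh\|^2+\tfrac12\|\mathrm Eh'\|_F^2+\tfrac12\mathrm E\|h'\|_F^2 .\tag{2.1}$$

We use two more standard facts [2]. First, $\|h\|_4\leqslant\|h\|_2+C\operatorname{Lip}h$. Second, $\partial^*h=\xi^{\mathrm T}h-\operatorname{div}h$ is adjoint to the gradient, and $\|\partial^*h\|_2^2\leqslant\|h\|_2^2+\mathrm E\|h'\|_F^2$.

**Definition 2.1.** A *frame* with centre $p$ and scale $\mu>0$ is a map $\Gamma(z)=p+\mu Uz$, where $U$ is linear and preserves $Q$. The set $\Gamma^{-1}(\mathcal M)$ is again maximal monotone, so it is the graph of a nonexpansive map $g$. Put

$$H(\Gamma)=(m,G)=\Pi g .$$

The frame is *balanced* if $H(\Gamma)=0$.

Thus a frame is balanced when the best affine fit to the operator, seen in that frame, is the horizontal plane. Two matrices $U$ with the same plane $P=U(\mathbb R^n\times\{0\})$ differ by orthogonal maps of the two factors. Hence being balanced depends only on $\mu$ and the pair $(p,P)$. The possible planes $P$ are the $n$-planes on which $Q$ is positive definite.

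Applying (2.1) to $B^{\mathrm T}g$ gives the basic inequality

$$\|B^{\mathrm T}g\|_2^2\leqslant\big(\tfrac12+|H(\Gamma)|^2\big)\|B\|_F^2\qquad(B\in\mathbb R^{n\times n}).\tag{2.2}$$

In particular, $\|g\|_2\leqslant2\sqrt n$ if $|H(\Gamma)|\leqslant1$.

Put $\widehat B(s,d)=(B^{\mathrm T}d,Bs)$. For $\omega=(a,b,B)$, let $e^{\tau\omega}$ be the flow of the vector field $z\mapsto(a,b)+\widehat Bz$. This flow preserves $Q$ on differences of points.

**Lemma 2.2.** (i) *The function $H$ of the graph $\mathcal M^\rho$ is $C^\infty$ in $(\Gamma,\rho)$, $\rho\in[0,1]$.*

(ii) *With $w=a+B^{\mathrm T}g$,*

$$\frac{d}{d\tau}H(\Gamma e^{\tau\omega})\Big|_{\tau=0}=\Pi(g'w)-(b,B).\tag{2.3}$$

(iii) *If $\Gamma$ is balanced, the second derivative of $H(\Gamma e^{\tau\omega})$ at $\tau=0$ has norm at most $C|\omega|^2$.*

*Proof.* Write $\Gamma^{-1}(s,\rho f(s))=(\sigma(s),\zeta(s))$. Chords satisfy $\|\Delta\zeta\|\leqslant\|\Delta\sigma\|$, so $\sigma$ is a bi-Lipschitz homeomorphism, locally uniformly in $(\Gamma,\rho)$. With $\gamma$ the Gaussian density,

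$$H(\Gamma)=\int(\zeta,\zeta\sigma^{\mathrm T})\,\gamma(\sigma)\,|\det\sigma'|\,ds .\tag{2.4}$$

The matrix $\sigma'$ remains nonsingular if $\rho f'$ is replaced by any matrix of norm at most one. Hence the sign of $\det\sigma'$ does not depend on $s$ and is locally constant in $(\Gamma,\rho)$. The integrand is therefore smooth in $(\Gamma,\rho)$, and its derivatives have integrable Gaussian bounds. This proves (i).

For (ii) and (iii), use $\Gamma$ as the coordinate system. Mollifications of $g$ converge uniformly, and their Jacobians converge almost everywhere. By (2.4) and dominated convergence, all derivatives of $H$ converge as well. So we may assume that $g$ is smooth with bounded derivatives of all positive orders. For (iii) we may also assume $|H(\Gamma)|\leqslant1$.

Let $g_\tau$ belong to the frame $\Gamma e^{\tau\omega}$, and put $v=b+B\xi$. The point $e^{\tau\omega}(\xi,g_\tau(\xi))$ stays on a fixed graph. Hence $(w,v+\dot g)$ is tangent to the graph of $g_\tau$, which gives

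$$\dot g=g'w-v,\qquad \ddot g=(\dot g)'w+g'B^{\mathrm T}\dot g .$$

The first identity proves (ii). For an affine $\psi$ with $\|\psi\|_2=1$, integration by parts gives

$$\mathrm E\,\psi^{\mathrm T}\ddot g=\mathrm E\,(\psi^{\mathrm T}\dot g)\,\partial^*w-\mathrm E\,(\psi'w)^{\mathrm T}\dot g+\mathrm E\,\psi^{\mathrm T}g'B^{\mathrm T}\dot g .$$

We have $\|w'\|_F\leqslant\|B\|_F$ and $\|\dot g\|\leqslant\|w\|+\|v\|$. By (2.2) and the facts above, $\|w\|_4$, $\|\dot g\|_4$ and $\|\partial^*w\|_2$ are at most $C|\omega|$. Also $\|\psi\|_4\leqslant C$ and $\|\psi'\|\leqslant1$. Hölder's inequality bounds each term by $C|\omega|^2$. □

**Lemma 2.3.** *Let $\Gamma$ be a frame with $|H(\Gamma)|\leqslant1/12$.*

(i) *For every point $z=\Gamma(\sigma,g(\sigma))$ of the graph,*

$$Q(z-p)\geqslant\mu^2\big(\tfrac12\|\sigma\|-2n\big).\tag{2.5}$$

*If $\Gamma$ is balanced, then also $Q(z-p)\geqslant-n\mu^2$.*

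(ii) *If the graph is $\mathcal M^\rho$ with $\rho<1$, then $\|U^{-1}\|=\|U\|\leqslant4/\sqrt{1-\rho}$.*

*Proof.* (i) We have $Q(z-p)=\mu^2(\|\sigma\|^2-\|g(\sigma)\|^2)$. Put $\bar g(u)=\mathrm Eg(u+\xi)$. Jensen's inequality gives

$$\|g(\sigma)-\bar g(u)\|^2\leqslant\|\sigma-u\|^2+n .$$

Taking $u=0$ proves the claim for balanced frames.

In general $\bar g(0)=m$ and $\bar g'(0)=G$. For unit $e$ we have $\bar g''(u)[e,e]=\mathrm E\,(e^{\mathrm T}\xi)\,g'(u+\xi)e$, which has norm at most one. So $\|\bar g(u)\|\leqslant\frac1{12}+\frac1{24}+\frac18=\frac14$ for $\|u\|\leqslant\frac12$.

Let $u$ be the point of this ball nearest to $\sigma$, and put $t=\|\sigma-u\|$. Then $\|g(\sigma)\|\leqslant\sqrt{t^2+n}+\frac14$ and $\|\sigma\|^2\geqslant t^2+t$. Therefore

$$\|\sigma\|^2-\|g(\sigma)\|^2\geqslant\tfrac t2-n-\tfrac{\sqrt n}2-\tfrac1{16}\geqslant\tfrac12\|\sigma\|-2n .$$

(ii) With $J=\operatorname{diag}(I,-I)$ we have $U^{-1}=JU^{\mathrm T}J$, so $\|U^{-1}\|=\|U\|$. Assume $\|U\|>1$, and let $\ell=(u,v)$ be a unit eigenvector of $U^{\mathrm T}U$ for the eigenvalue $\|U\|^{-2}$. Then $J\ell$ is an eigenvector for $\|U\|^2$. Hence $Q(\ell)=0$ and $\|u\|^2=\|v\|^2=\frac12$.

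For almost every $\xi$, the vector $t=(u,g'(\xi)u)$ is defined, $Q(t)\leqslant\frac12$, and $Ut$ is tangent to $\mathcal M^\rho$. Thus

$$\|Ut\|^2\leqslant\frac{1+\rho^2}{1-\rho^2}\,Q(t)\leqslant\frac1{1-\rho}.$$

Consequently

$$\tfrac14\leqslant\tfrac12-v^{\mathrm T}Gu=\mathrm E[\ell,t]=\mathrm E[U\ell,Ut]\leqslant\|U\|^{-1}(1-\rho)^{-1/2}.\qquad\square$$

**Theorem 2.4.** *Let $A$ be maximal monotone and let its graph $\mathcal M$ contain no null line. This holds for every symmetric perturbation with $\rho<1$. For each $\mu>0$ and $s\in\mathbb R^n$ there is exactly one balanced pair $(p,P)$ of scale $\mu$ with $p$ of the form $(s,d)$. Write $d=f_\mu(s)$. Then the following hold.*

(i) *The map $f_\mu(s)$ is $C^\infty$ in $(\mu,s)$, with $\|f_\mu'\|<1$ and $\|f_\mu''\|\leqslant C/\mu$. Its graph $\mathcal M_\mu$ is the graph of a single-valued, smooth, maximal monotone operator $A_\mu$ with open convex domain.*

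(ii) *With $\|u\|_x^2=u^{\mathrm T}A_\mu'(x)u$, which is positive definite,*

$$|v^{\mathrm T}A_\mu''(x)[u,u]|\leqslant\frac C\mu\|u\|_x^2\|v\|_x,\qquad |v^{\mathrm T}\partial_\mu A_\mu(x)|\leqslant C\sqrt n\,\|v\|_x .$$

(iii) *For all $y'\in A(x')$ we have $(x-x')^{\mathrm T}(A_\mu(x)-y')\geqslant-n\mu^2$. In particular, $\|f_\mu-f\|\leqslant\sqrt n\,\mu$.*

(iv) *The construction commutes with all affine maps that preserve $Q$ on differences.*

(v) *In a balanced frame, the tangent plane of $\mathcal M_\mu$ at the centre is the graph of a matrix of norm at most $1/\sqrt2$.*

The first inequality in (ii) says that a multiple $CA_\mu/\mu^2$ is self-concordant in the sense of [16, Chapter 7]. For $A_\mu=\mu^2\nabla\Phi$, the two inequalities are, up to absolute constants, those of a self-concordant barrier $\Phi$ with parameter $n$.

*Proof.* *Linearization.* Fix a balanced frame $\Gamma$. The map $\omega\mapsto\Gamma e^\omega$ gives a local chart for the pairs $(p,P)$. By (2.2) and (2.3), the derivative of $H$ with respect to $(b,B)$ is $-I+T$ with $\|T\|\leqslant1/\sqrt2$. Its inverse has norm at most $4$. So the balanced pairs near $\Gamma$ form a smooth manifold parametrized by $a$.

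The tangent vectors of this manifold satisfy $(b,B)=\Pi(g'w)$. Since $\mathrm Eg=0$ and $\mathrm Eg'=0$, inequality (2.2) gives

$$\|b\|^2+\|B\|_F^2\leqslant\|w\|_2^2\leqslant\|a\|^2+\tfrac12\|B\|_F^2,\qquad \|b\|^2=\|\mathrm E\,g'B^{\mathrm T}g\|^2\leqslant\tfrac12\|B\|_F^2 .$$

It follows that

$$\|B\|_F^2\leqslant2\|a\|^2,\qquad \|b\|^2\leqslant\tfrac12\|a\|^2 .\tag{2.6}$$

The centre moves with velocity $\dot p=\mu U(a,b)$, and $Q(\dot p)\geqslant\mu^2\|a\|^2/2$. Hence $\dot p$ has a nonzero $s$-component unless $\omega=0$.

*Existence and uniqueness.* Let $\Sigma$ be the set of $(\rho,\mu,p,P)$, $\rho\in[0,1]$, that are balanced for $\mathcal M^\rho$. By Lemma 2.2(i) and the linearization, the map from $\Sigma$ to the triples $(\rho,\mu,s)$ is a local diffeomorphism.

We show that this map is proper. Suppose $(\rho_k,\mu_k,s_k)$ converges to $(\rho,\mu,s)$ with $\mu>0$. Lemma 2.3(i) with $z=(s_k,\rho_kf(s_k))$ shows that $p_k$ is bounded, so assume $p_k\to p$. If the planes $P_k$ degenerate, then along a subsequence there are unit vectors $u_k\in P_k$ with $u_k\to u$ and $Q(u_k)\to0$. For $z\in\mathcal M^{\rho_k}$, inequality (2.5) gives

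$$\mu_k\,|[u_k,z-p_k]|\leqslant Q(u_k)^{1/2}\big(2Q(z-p_k)+4n\mu_k^2\big).$$

Hence $[u,z-p]=0$ for all $z\in\mathcal M^\rho$. By maximality, $z+\mathbb Ru\subset\mathcal M^\rho$. This is a null line, a contradiction.

The map is therefore a finite covering of a connected set. At $\rho=0$ the graph is a plane and $g$ is affine. A frame is then balanced exactly when $p\in\mathcal M^0$ and $P=\mathcal M^0$. So the covering has one sheet. This proves existence, uniqueness and smoothness.

Part (v) and $\|f_\mu'\|<1$ follow from (2.6). Thus $\mathcal M_\mu$ is maximal and strictly monotone, and its tangent planes project isomorphically onto the $x$-space. Hence $A_\mu$ is single-valued and smooth on an open domain. The domain is convex by [19, Theorem 12.41]. Part (iii) is Lemma 2.3(i), and (iv) follows from the definition.

*Derivative estimates.* Let $\nu$ be $Q$-orthogonal to $\mathcal M_\mu$ at $p$. By (v), $\|U^{-1}\nu\|^2\leqslant3|Q(\nu)|$.

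Consider a curve $\omega(\tau)$ of balanced pairs with $\omega(0)=0$ and first component $\tau a$. By (2.6), $|\dot\omega(0)|\leqslant2\|a\|$. Differentiate $H=0$ twice. Lemma 2.2(iii) and the bound on $(-I+T)^{-1}$ give $|\ddot\omega(0)|\leqslant C\|a\|^2$. For any $\omega=(a,b,B)$,

$$e^\omega(0)=(a,b)+\tfrac12\widehat B(a,b)+O(|\omega|^3).$$

Hence the centres along the curve satisfy $\|U^{-1}\ddot p\|\leqslant C\mu\|a\|^2$, and so

$$|[\ddot p,\nu]|\leqslant\frac C\mu\,Q(\dot p)\,|Q(\nu)|^{1/2}.\tag{2.7}$$

The left side depends only on $\dot p$ and $\nu$. Therefore (2.7) holds for every curve in $\mathcal M_\mu$.

Replacing $\mu$ by $e^\tau\mu$ replaces $g$ by $e^{-\tau}g(e^\tau\cdot)$. The resulting derivative of $H$ is $\Pi(g'\xi-g)=\Pi(g'\xi)$, of norm at most $\sqrt n$. Restoring balance with $a=0$ gives $dp/d\mu=U(0,b)$ with $\|b\|\leqslant4\sqrt n$. Thus

$$|[dp/d\mu,\nu]|\leqslant C\sqrt n\,|Q(\nu)|^{1/2}.\tag{2.8}$$

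The left side is the same for every curve $p(\mu)\in\mathcal M_\mu$ through the given point.

In $(x,y)$-coordinates take $\dot p=(u,A_\mu'u)$ and $\nu=(v,-A_\mu'^{\mathrm T}v)$. Then (2.7) and (2.8) give (ii). In $(s,d)$-coordinates take $\dot p=(u,f_\mu'u)$ and $\nu=(f_\mu'^{\mathrm T}v,v)$. Then (2.7) gives $\|f_\mu''\|\leqslant C/\mu$. □

For an arbitrary maximal monotone $A$ and $\rho<1$, let $f_\mu^\rho$ be the map that Theorem 2.4 assigns to $\mathcal M^\rho$. The counterpart of (1.2) is

$$\varphi(\mu,x,y)=x-y-2f_\mu^{\rho}\Big(\frac{x+y}2\Big),\qquad \rho=\tan(\pi/4-\mu),\quad 0<\mu<\pi/4 .$$

Since $\|f_\mu^\rho(s)-f(s)\|\leqslant\sqrt n\,\mu+(1-\rho)\|f(s)\|$, its limit as $\mu\downarrow0$ vanishes exactly on the graph of $A$. In the algorithm, $\rho$ and $\mu$ are controlled separately.

## 3. Description of the algorithm

The algorithm keeps a nearly balanced frame whose centre lies on

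$$\mathcal L=\{(s,d):s=Wd+c\}.$$

After translating $s$ and $d$, we may assume that the starting point is $0$ and that $f(0)=0$. Then $\|c\|$ is the initial residual. We use the notation

$$|(b,B)|_*^2=\tfrac32\|b\|^2+\|B\|_F^2,\qquad \operatorname{Cay}(B)=(I-\widehat B/2)^{-1}(I+\widehat B/2).$$

The matrix $\operatorname{Cay}(B)$ preserves $Q$, because $J\widehat B$ is skew-symmetric.

**Lemma 3.1.** *There is an absolute constant $\eta_0\in(0,1/12]$ with the following property. Suppose that*

$$|H(\Gamma)|_*\leqslant\eta_0,\qquad e:=|(b,B)-H(\Gamma)|_*\leqslant\eta_0,\qquad\|a\|\leqslant\|b\| .$$

*Let $\Gamma^+$ have the same scale, centre $p+\mu U(a,b)$ and matrix $U\operatorname{Cay}(B)$. Then*

$$|H(\Gamma^+)|_*\leqslant\tfrac78|H(\Gamma)|_*+2e .$$

*Proof.* Put $t=|(b,B)|_*\leqslant2\eta_0$. Join $\Gamma$ to $\Gamma^+$ by the frames with centre $p+\tau\mu U(a,b)$ and matrix $U\operatorname{Cay}(\tau B)$, $0\leqslant\tau\leqslant1$. In the moving frame, the velocity of this path is

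$$(a_\tau,b_\tau)=\operatorname{Cay}(\tau B)^{-1}(a,b),\qquad B_\tau=B(I-\tau^2B^{\mathrm T}B/4)^{-1}.$$

It differs from $(a,b,B)$ by at most $Ct^2$. By (2.3),

$$\dot H_\tau=\Pi(g_\tau'w_\tau)-(b_\tau,B_\tau),\qquad w_\tau=a_\tau+B_\tau^{\mathrm T}g_\tau .$$

Inequality (2.2) gives $|\dot H_\tau|\leqslant Ct(1+|H_\tau|)$, so $|H_\tau|\leqslant C\eta_0$ on $[0,1]$. Using (2.2) again,

$$\|w_\tau\|_2^2\leqslant\|a\|^2+\tfrac12\|B\|_F^2+C\eta_0t^2 .$$

Since $\mathrm E\,g_\tau'w_\tau=G_\tau a_\tau+\mathrm E\,g_\tau'B_\tau^{\mathrm T}g_\tau$, we also have

$$\|\mathrm E\,g_\tau'w_\tau\|^2\leqslant\tfrac12\|B\|_F^2+C\eta_0t^2 .$$

Add half of the second bound to the first and use $\|a\|\leqslant\|b\|$. This yields

$$|\Pi(g_\tau'w_\tau)|_*^2\leqslant\|b\|^2+\tfrac34\|B\|_F^2+C\eta_0t^2\leqslant(\tfrac34+C\eta_0)t^2 .$$

Integration gives $|H(\Gamma^+)|_*\leqslant e+(\frac{\sqrt3}2+C\eta_0)t$. For small $\eta_0$ this is at most $e+\frac78t$, and $t\leqslant|H(\Gamma)|_*+e$. □

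**Lemma 3.2.** *Let $\Gamma$ be a frame for $\mathcal M^\rho$ with centre $(s,d)$. Let $\theta=1-\rho>0$ and $0<\lambda\leqslant1/2$. Each of the following operations changes $H(\Gamma)$ by at most $C\lambda\sqrt n$:*

(i) *multiplying $\mu$ by a factor $\kappa\in[1-\lambda,1+\lambda]$, provided $|H(\Gamma)|\leqslant1$;*

(ii) *increasing $\rho$ by at most $\lambda\theta$, provided $|H(\Gamma)|\leqslant1/12$ and $\|s\|\leqslant4\mu\sqrt{n/\theta}$.*

*Proof.* It suffices to bound the change of $g$ in $\|\cdot\|_2$. In (i), the new map is $g(\kappa\xi)/\kappa$. Its distance from $g$ is at most $2\lambda(\sqrt n+\|g\|_2)\leqslant6\lambda\sqrt n$.

In (ii), write $\Gamma(\xi,g(\xi))=(S,\rho f(S))$. The new graph contains a point within $\lambda\theta\|f(S)\|\leqslant\lambda\theta\|S\|$ of this one. The new map $g^+$ is nonexpansive, so

$$\|g^+(\xi)-g(\xi)\|\leqslant\sqrt2\,\lambda\theta\,\|U\|\,\|S\|/\mu .$$

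Moreover,

$$\|S\|\leqslant\|s\|+\mu\|U\|\big(\|\xi\|+\|g(\xi)\|\big).\tag{3.1}$$

Now use $\|U\|\leqslant4/\sqrt\theta$ from Lemma 2.3(ii), together with $\|g\|_2\leqslant2\sqrt n$. □

It remains to estimate $H$. Call $U$ *block diagonal* if it acts separately on the pairs $(s_i,d_i)$. In that case $g=g_1\times\dots\times g_r$, and $G$ is block diagonal.

A *scaled resolvent* of $A_i$ is a value of $(L+A_i)^{-1}$, where $L+L^{\mathrm T}$ is positive definite. An *ordinary resolvent* has $L=I$.

**Lemma 3.3.** *Let $\Gamma$ be a block diagonal frame for $\mathcal M^\rho$ with centre $(s,d)$. Let $\theta=1-\rho>0$, $|H(\Gamma)|\leqslant1/12$ and $\delta,\beta\in(0,1)$. One can compute $(b,B)$, with $B$ block diagonal, such that*

$$|(b,B)-H(\Gamma)|_*\leqslant\delta$$

*with probability at least $1-\beta$. This takes one parallel batch of $O(n\bar n\delta^{-2}\log(2/\beta))$ scaled resolvents of each $A_i$. Each of them can be replaced by*

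$$O\Big(\bar n^2\log\Big(2+\frac{n(1+\|s\|/\mu)}{\theta\delta}\Big)\Big)$$

*successive ordinary resolvents. The arithmetic work is polynomial in $n$ and in the number of resolvents.*

*Proof.* Average $g(\xi)$ and the diagonal blocks of $g(\xi)\xi^{\mathrm T}$ over a group of $N$ independent samples. Since $\|g_i(\xi_i)\|\leqslant1+\sqrt{n_i}+\|\xi_i\|$, the mean square error is at most $C\sum n_i^2/N\leqslant Cn\bar n/N$. For a suitable $N=O(n\bar n\delta^{-2})$, the error is at most $\delta/6$ with probability at least $0.9$.

Discard the group if some sample has $\|\xi\|^2>10nN$. This happens with probability at most $0.1$. In a retained group, errors of size $\delta/(C\sqrt{nN})$ in the values of $g$ change the estimate by at most $\delta/6$. So a group is accurate to $\delta/3$ with probability at least $0.8$.

Take $O(\log(2/\beta))$ groups, and return an estimate that lies within $2\delta/3$ of the estimates of more than half of the groups. This is the standard median device [15]. By Hoeffding's inequality, with probability at least $1-\beta$ such an estimate exists and has error at most $\delta$.

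We next compute a value of $g$, working in one block. The form $Q$ is negative definite on the direction of the plane $\Gamma(\{\xi\}\times\mathbb R^{n_i})$. So this plane has the form $\{s=Zd+c'\}$ with $\|Z\|<1$. It meets the perturbed graph at $(S,\rho f_i(S))$, where

$$S=\rho Zf_i(S)+c'.\tag{3.2}$$

In $(x,y)$-coordinates, (3.2) is a scaled resolvent with $L=(I+\rho Z)^{-1}(I-\rho Z)$. An error in $S$ is magnified in $g_i(\xi_i)$ by at most $\sqrt2\|U\|/\mu$.

Equation (3.2) can also be solved by the ellipsoid method, as in [10]. At a trial point $u$, the residual $q=u-\rho Zf_i(u)-c'$ satisfies

$$q^{\mathrm T}(u-S)\geqslant\tfrac12\|q\|^2,\qquad\|u-S\|\leqslant\|q\|/\theta .$$

If $\|q\|>\tau$, the central cut with normal $q$ retains the ball of radius $\tau/2$ about $S$. Starting from a ball of radius $R'$ about the origin that contains this small ball, we find $\|q\|\leqslant\tau$ after $O(n_i^2\log(2+R'/\tau))$ evaluations of $f_i$. Inequality (3.1) supplies $R'$, and $\|U\|\leqslant4/\sqrt\theta$ gives the stated count. □

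Fix an absolute constant $\eta\in(0,\eta_0]$, small enough for Lemma 4.1 below.

**Algorithm 3.1** (A smoothing Newton method for (1.4)).

*Step 0:* Choose $\varepsilon>0$ and $\beta\in(0,1)$. If $\|c\|\leqslant\varepsilon$, return $0$. Otherwise set $\lambda=\eta^2/\sqrt n$, $p^0=(c,0)$, $U_0=I$, $\theta_0=1$, $R_0=\|c\|$ and $k=0$.

*Step 1:* Write $p^k=(s^k,d^k)$. If $\operatorname{res}(s^k)\leqslant\varepsilon$, return $s^k$. Otherwise put

$$\mu_k=\tfrac14R_k\sqrt{\theta_k/n},\qquad\Gamma_k(z)=p^k+\mu_kU_kz .$$

Let $H_k$ denote $H(\Gamma_k)$ for the graph $\mathcal M^{1-\theta_k}$.

*Step 2:* Compute an estimate $(b,B)$ of $H_k$ by Lemma 3.3, with accuracy $\eta/100$ and failure probability $\beta/(k+2)^2$.

*Step 3:* Solve for $a$ the linear system

$$\begin{pmatrix}I&-W\end{pmatrix}U_k\begin{pmatrix}a\\ b\end{pmatrix}=0 .\tag{3.3}$$

Set $p^{k+1}=p^k+\mu_kU_k(a,b)$ and $U_{k+1}=U_k\operatorname{Cay}(B)$.

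*Step 4:* If $\|s^{k+1}\|\leqslant R_k$, set $\theta_{k+1}=(1-\lambda)\theta_k$ and $R_{k+1}=R_k$. Otherwise set $\theta_{k+1}=\theta_k$ and $R_{k+1}=(1+\lambda)R_k$. Increase $k$ by one and go to Step 1.

**Remark 3.1.** (a) Since $\|W\|\leqslant1$, we have $Q\leqslant0$ on the subspace $\{s=Wd\}$. So every solution of (3.3) satisfies $\|a\|\leqslant\|b\|$. Taking $b=0$ shows that the system is nonsingular.

(b) All centres $p^k$ lie on $\mathcal L$, and all $U_k$ are block diagonal.

(c) Step 3 is an inexact Newton step. The horizontal plane of the frame stands in for the tangent plane of the smoothed graph, as Theorem 2.4(v) suggests. The estimate $B$ then corrects that plane.

## 4. Convergence analysis

**Lemma 4.1.** *If $\eta$ is a sufficiently small absolute constant, then with probability at least $1-\beta$ the following holds in every iteration. Both $\Gamma_k$ and the frame produced by Step 3, taken with the parameters $\mu_k$ and $\theta_k$, satisfy $|H|_*\leqslant\eta$.*

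*Proof.* Since $\mathcal M^0=\{d=0\}$, we have $H_0=0$. Suppose that $|H_k|_*\leqslant\eta$ and that Step 2 succeeds. By Lemma 3.1 and Remark 3.1(a), Step 3 gives

$$|H|_*\leqslant\tfrac78\eta+\tfrac1{50}\eta\leqslant0.9\,\eta .$$

Step 4 decreases $\theta$ only if $\|s^{k+1}\|\leqslant R_k=4\mu_k\sqrt{n/\theta_k}$. In either case it multiplies $\mu$ by a factor in $[1-\lambda,1+\lambda]$. By Lemma 3.2, these changes add at most $C\lambda\sqrt n=C\eta^2\leqslant0.1\,\eta$. Finally, the failure probabilities sum to less than $\beta$. □

**Theorem 4.2** (Global complexity). *Suppose that (1.4) has a solution, and let $D$ be the distance from the starting point to the solution set. With probability at least $1-\beta$, Algorithm 3.1 returns a point of residual at most $\varepsilon$, either in Step 0 or after at most*

$$1+4\eta^{-2}\sqrt n\,\ln(9D/\varepsilon)$$

*iterations.*

*Besides the stopping test, iteration $k$ uses one linear system of order $n$, one parallel batch of $O(n\bar n\log((k+2)/\beta))$ scaled resolvents of each $A_i$, and polynomially many further arithmetic operations. Each scaled resolvent can be replaced by $O(\bar n^2\log(2+nD/\varepsilon))$ ordinary ones.*

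*Proof.* Work on the event of Lemma 4.1. Let $s^*$ be a solution with $\|s^*\|=D$, and put $d^*=f(s^*)$. Then $\|d^*\|\leqslant D$ and $\varepsilon<R_0=\|c\|\leqslant2D$.

Consider one of the frames in Lemma 4.1, with centre $(s,d)$ and parameters $\mu$, $R$, $\theta=1-\rho$. By (2.5),

$$\|d-\rho f(u)\|^2\leqslant\|s-u\|^2+2n\mu^2\qquad(u\in\mathbb R^n).\tag{4.1}$$

Put $t=\|s-s^*\|$ and assume $t>0$. Both $(s,d)$ and $(s^*,d^*)$ lie on $\mathcal L$, so $t\leqslant\|d-d^*\|$. With $u=(s+s^*)/2$ in (4.1),

$$t\leqslant\|d-\rho f(u)\|+\rho\|f(u)-d^*\|+\theta\|d^*\|\leqslant\frac t2+\frac{2n\mu^2}t+\frac{\rho t}2+\theta D .$$

Thus $t^2\leqslant2Dt+4n\mu^2/\theta$, and hence

$$\|s\|\leqslant D+t\leqslant3D+2\mu\sqrt{n/\theta}=3D+R/2 .\tag{4.2}$$

This bound is trivial when $t=0$.

By (4.2), Step 4 increases $R_k$ only if $R_k<6D$. Therefore $R_k\leqslant7D$ for all $k$, and there are at most $2\lambda^{-1}\ln(7D/\varepsilon)$ increases.

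Taking $u=s^k$ in (4.1) and using (4.2), we get

$$\operatorname{res}(s^k)\leqslant\|d^k-f(s^k)\|\leqslant\sqrt{2n}\,\mu_k+\theta_k\|s^k\|\leqslant9D\sqrt{\theta_k}.$$

So the algorithm continues only while $\theta_k>(\varepsilon/9D)^2$. This allows at most $1+2\lambda^{-1}\ln(9D/\varepsilon)$ decreases of $\theta$. Adding the two counts gives the iteration bound.

Throughout the run, $1/\theta_k$ and $\|s^k\|/\mu_k$ are bounded by polynomials in $n$ and $D/\varepsilon$. The cost of an iteration now follows from Lemma 3.3. □

The same steps evaluate the smoothing itself.

**Theorem 4.3** (Evaluation). *Let $A$ be any maximal monotone operator on $\mathbb R^n$, given by its ordinary resolvent. Let $\rho\in[0,1)$, $\mu>0$, $s\in\mathbb R^n$ and $\delta,\beta\in(0,1)$. A randomized algorithm returns a vector $d$, a matrix $Y$ and a frame $\Gamma$ such that, with probability at least $1-\beta$,*

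$$\|d-f_\mu^\rho(s)\|\leqslant\delta\mu,\qquad\|Y-(f_\mu^\rho)'(s)\|\leqslant\delta,$$

*and the coefficients of the affine map $\Gamma^{-1}\Gamma^*$ are within $\delta$ of those of the identity. Here $\Gamma^*$ is a balanced frame for $\mathcal M^\rho$ with scale $\mu$ and centre $(s,f_\mu^\rho(s))$.*

*The numbers of resolvents and arithmetic operations are polynomial in $n$, $1/\delta$, $\log(1/\beta)$ and $\log(1/(1-\rho))$. The bounds do not depend on $A$, $\mu$ or $s$.*

*Proof.* By Theorem 2.4(iv), assume $s=0$ and $f(0)=0$. Run Steps 2 and 3 with $r=1$, $W=0$, $c=0$ and the fixed scale $\mu$. Start from $p=0$, $U=I$ and $\theta=1$. After each step, replace $\theta$ by $\max\{(1-\lambda)\theta,\,1-\rho\}$.

The centres keep $s=0$, so Lemma 3.2(ii) always applies. As in Lemma 4.1, the bound $|H|_*\leqslant\eta$ is maintained. The value $\theta=1-\rho$ is reached after $O(1+\sqrt n\log(1/(1-\rho)))$ steps.

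Fix a small absolute constant $c_0\leqslant\eta$. Perform $O(\log(2/\delta))$ further steps with sampling accuracy $c_0\delta/32$. By Lemma 3.1 we obtain a frame $\Gamma$, with centre $(0,d)$, such that $|H(\Gamma)|_*\leqslant c_0\delta$. We divide the failure probability among all the steps.

For the analysis only, continue from $\Gamma$ with exact steps $(b,B)=H$. By Lemma 3.1, the $j$th step composes the frame with an affine map within $C(7/8)^jc_0\delta$ of the identity. So the frames converge to a balanced frame $\Gamma^*$, and $\Gamma^{-1}\Gamma^*$ is within $Cc_0\delta\leqslant\delta$ of the identity.

By uniqueness, the centre of $\Gamma^*$ is $p^*=(0,f_\mu^\rho(0))$. Hence

$$\|d-f_\mu^\rho(0)\|^2=-Q(p^*-p)\leqslant\mu^2\|\Gamma^{-1}(p^*)\|^2\leqslant\delta^2\mu^2 .$$

Finally, $\|(f_\mu^\rho)''\|\leqslant C/\mu$ by Theorem 2.4(i). Forward differences with step $\delta\mu/(C\sqrt n)$ therefore give $Y$, using $n+1$ values of accuracy $\delta^2\mu/(C'n)$ for another absolute constant $C'$. Lemma 3.3 bounds the cost of every step. □

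## 5. Examples

The results of this paper are theoretical, and no numerical experiments were performed. The examples below relate the construction to familiar problems and formulas.

### 5.1. Complementarity problems

Let $F$ be continuous and monotone on the whole space, and hence maximal monotone. Problem (1.1) says that $y=F(x)$ and $-y\in N_{\mathcal K}(x)$, where $N_{\mathcal K}$ is the normal cone. If $(x,y)$ has coordinates $(s,d)$, then $(x,-y)$ has coordinates $(d,s)$. So (1.1) is (1.4) in twice the dimension, with

$$f=f_F\times f_{N_{\mathcal K}},\qquad W=\begin{pmatrix}0&I\\ I&0\end{pmatrix},\qquad c=0 .$$

A point of residual $\varepsilon$ yields a pair $(x,F(x))$ within $\sqrt2\,\varepsilon$ of an exactly complementary pair. Theorem 4.2 thus applies to every solvable problem (1.1), given the resolvents of $F$ and $N_{\mathcal K}$. The same argument covers $0\in A_1(x)+A_2(x)$ for any two maximal monotone operators.

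For $0\in Mx+q+(A_1\times\dots\times A_r)(x)$ with $M+M^{\mathrm T}\succeq0$, take

$$W=(I+M)^{-1}(I-M),\qquad c=-(I+M)^{-1}q .$$

Here $\bar n$ is the size of the largest nonlinear block.

### 5.2. The Lorentz cone

Let $A=N_{\mathcal K}$ for a single Lorentz cone $\mathcal K\subset\mathbb R^n$. Its graph contains no line. By Theorem 2.4(iii), the open domain of $A_\mu$ lies in $\mathcal K$.

By Theorem 2.4(iv), $A_\mu(Tx)=T^{-\mathrm T}A_\mu(x)$ for each automorphism $T$ of $\mathcal K$. These maps act transitively on $\operatorname{int}\mathcal K$, and the orthogonal ones fix only the multiples of $\mathbf e$. Together with scaling, this gives

$$A_\mu(x)=-c_n\mu^2x^{-1}.$$

Since $Q=0$ on the graph of $A$, averaging in a balanced frame gives $0=Q(p)+\mu^2(n-\|g\|_2^2)$. Hence $c_n=n-\|g\|_2^2$, which lies in $[n/2,n]$ by (2.2).

Thus $y=-A_\mu(x)$ is equivalent to

$$x+y-\sqrt{(x-y)^2+4c_n\mu^2\mathbf e}=0 .$$

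Up to a rescaling of $\mu$, the general construction reproduces the square root in (1.2).

### 5.3. Fixed coordinates do not suffice

For $n=1$ and $f(s)=|s|$, the balanced frame at $s=0$ has $U=I$ and centre $(0,\mu\sqrt{2/\pi})$. So $f_\mu(s)=\sqrt{s^2+2\mu^2/\pi}$.

In one dimension, (2.7) reads $|f_\mu''|\leqslant(C/\mu)(1-f_\mu'^2)^{3/2}$. The ordinary convolution $h(s)=\mathrm E|s+\xi|$ satisfies no such inequality. Indeed, $h''(s)=2\gamma(s)$, while $1-h'(s)\leqslant2\gamma(s)/s$ for $s>0$. The Gaussian kernel therefore gives self-concordance only because the frame moves.

## 6. Conclusions

After a symmetric perturbation, the square root in (1.2) can be replaced, for every maximal monotone operator, by Gaussian averaging in a balanced frame. The resulting smoothing is self-concordant with parameter $O(n)$, and it can be evaluated from resolvents in randomized polynomial time. It leads to a method that solves every solvable problem (1.4) in $O(\sqrt n\log(2+D/\varepsilon))$ iterations with high probability.

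The absolute constants and sample sizes have not been optimized. We do not claim that the smoothing of a subdifferential is a gradient, and we prove neither convergence of the whole sequence of iterates nor a superlinear rate. Whether a deterministic evaluation in polynomial time is possible remains open.
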